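\documentclass[reqno,12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\calclayout

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ev}[2]{\langle #2|#1|#2\rangle}

\begin{document}

\title[A short proof of the optimal entropy bound]{A short proof of the
optimal continuity bound for the von Neumann entropy under energy constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Becker, Datta, Jabbour and Shirokov [arXiv:2410.02686] determined the largest
possible value of $S(\rho)-S(\sigma)$ when the states $\rho$ and $\sigma$ are
within trace distance $\eps\in(0,1]$ and $\rho$ has mean energy at most $E>0$,
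for any Hamiltonian with ground energy zero that satisfies the Gibbs
hypothesis. We give a short proof of their theorem. It rests on one entropy
inequality, affine in the energy and in the trace distance, which follows from
the concavity of the scalar logarithm. An explicit choice of its two parameters
gives the optimal bound. The proof needs no reduction to commuting states, no
coupling and no Fano-type inequality, and no maximization has to be carried
out. One of its steps adapts an idea of Berta, Costa Rico, Kossmann, Lami and
Zeiss [arXiv:2607.24687].
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many arguments in quantum information theory require an estimate of how much
the von Neumann entropy $S$ can change when a state is perturbed. In finite
dimensions such an estimate goes back to Fannes \cite{Fannes}, and its sharp
form to Audenaert \cite{Aud}. In infinite dimensions the entropy is
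discontinuous, and a constraint is needed. The usual one is a bound on the mean
energy, for a Hamiltonian $H$ satisfying the Gibbs hypothesis
$\Tr e^{-\beta H}<\infty$ for all $\beta>0$ \cite{Wehrl}.

Under this constraint, Winter \cite{Winter} proved asymptotically tight
continuity bounds, and Becker, Datta and Jabbour \cite{BDJ} found the sharp
bound for sufficiently close states. Becker, Datta, Jabbour and Shirokov
\cite{BDJS} then obtained the sharp bound at all distances. Their result,
Theorem~\ref{thm:main} below, is a \emph{semicontinuity} bound: it controls
$S(\rho)-S(\sigma)$ while constraining the energy of $\rho$ alone.

The proof in \cite{BDJS} has four stages. Mirsky's inequality and the
Courant--Fischer theorem reduce the problem to probability distributions. A
maximal coupling, as in \cite{Sason}, reduces it further to a Fano-type
inequality. That inequality is proved by rearranging a joint distribution,
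which leaves a maximization in one variable. Finally, the maximizer is located
by means of concavity, compactness and the uniqueness of the Gibbs
distribution. Shirokov later gave two other derivations. The one in
\cite{Sh-maj} extends the bound to partially majorized states, and begins with
the same reduction to distributions. The one in \cite[Section~4.1]{Sh-AFW} uses
a version of the Alicki--Fannes--Winter technique for quasi-classical (for
instance, commuting) pairs of states, which splits the two states into a common
part and two remainders.

The aim of this note is a proof in which none of these steps appears. We apply
Gibbs' inequality to the eigenvalues of $\rho$, with the weights
\[
  \ev{e^{-\beta H}}{\varphi_k}\,\ev{M}{\varphi_k},
  \qquad M=tI+(1-t)\sigma,\quad 0<t\le1,
\]
where the $\varphi_k$ are the eigenvectors of $\rho$. The first factor costs at
most $\beta$ times the energy of $\rho$. The second costs at most $S(\sigma)$
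plus $\log(1/t)$ times the trace distance. It then only remains to substitute
values for $\beta$ and $t$, and the two regimes of the theorem meet where $t$
reaches $1$.

The closest earlier argument is that of Berta, Costa Rico, Kossmann, Lami and
Zeiss \cite{BCKLZ}, who, building on \cite{AS}, proved the sharp continuity
bound for the conditional entropy in finite dimensions. They construct a
comparison state from $\sigma$ alone and test $\rho-\sigma$ against its
logarithm. For a trivial conditioning system, the comparison state in
\cite[Appendix~A]{BCKLZ} is a multiple of $M$, and Step~1 in
Section~\ref{sec:proof-prop} is their estimate. In infinite dimensions $M$
cannot be normalized. What we add is the Boltzmann factor, inserted so that the
non-commutativity of $\rho$, $\sigma$ and $H$ costs nothing, and the choice of
parameters. Applying Jensen's inequality to diagonal matrix elements is the
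classical device of Peierls \cite{Peierls}. The states that attain the bound
are those of \cite{BDJ,BDJS}.

\medskip
\noindent\textbf{Plan of the paper}:
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the notation and recalls the facts about
Gibbs states that are needed to state the theorem.
\item Section~\ref{sec:main} states the semicontinuity bound
(Theorem~\ref{thm:main}) and the resulting continuity bound
(Corollary~\ref{cor:cont}).
\item Section~\ref{sec:proofs} states and proves the affine inequality
(Proposition~\ref{prop:affine}), deduces Theorem~\ref{thm:main} from it, and
recovers the classical inequalities of \cite{BDJS} as by-products.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Throughout, $\cH$ is a separable Hilbert space, a state is a positive operator
on $\cH$ of unit trace, and logarithms are natural. We write
$S(\rho)=-\Tr\rho\log\rho\in[0,+\infty]$ for the von Neumann entropy and
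$h(\eps)=-\eps\log\eps-(1-\eps)\log(1-\eps)$ for the binary entropy.

As in \cite{BDJS}, the Hamiltonian has ground energy zero and satisfies the
Gibbs hypothesis:
\begin{equation}\label{eq:H}
  H=\sum_{i=0}^{\infty}h_i\proj{\tau_i},\qquad 0=h_0\le h_1\le\cdots,\qquad
  \sum_{i=0}^{\infty}e^{-\beta h_i}<\infty\ \text{ for all }\beta>0 .
\end{equation}
The ground state may be degenerate, and the orthonormal system $\{\tau_i\}$
need not be complete. The mean energy is $\Tr H\rho=\sum_ih_i\ev{\rho}{\tau_i}$
if $\rho$ is supported on the closed span of the $\tau_i$, and $+\infty$
otherwise. Accordingly, $e^{-\beta H}$ means
$\sum_ie^{-\beta h_i}\proj{\tau_i}$. Deleting the lowest level gives the
Hamiltonian $H_+=\sum_{i\ge0}h_{i+1}\proj{\tau_i}$. We put
\[
  z(\beta)=\Tr e^{-\beta H_+}=\sum_{i\ge1}e^{-\beta h_i},
  \qquad\text{so that}\qquad \Tr e^{-\beta H}=1+z(\beta).
\]

Let $G$ be $H$ or $H_+$, with lowest eigenvalue $G_{\min}$. We use two standard
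facts; see \cite{Wehrl} and \cite[Proposition~1]{Sh-EC}. First, the mean energy
of the Gibbs state $e^{-\beta G}/\Tr e^{-\beta G}$ decreases continuously and
strictly from $+\infty$ to $G_{\min}$ as $\beta$ runs through $(0,\infty)$; its
derivative is minus the variance of the energy. The inverse function
$E\mapsto\beta_G(E)$ is thus defined and decreasing for $E>G_{\min}$. Write
$Z_G(E)=\Tr e^{-\beta_G(E)G}$ and $\gamma_G(E)=e^{-\beta_G(E)G}/Z_G(E)$.
Second, the Gibbs state maximizes the entropy under the energy constraint:
\begin{equation}\label{eq:F}
  F_G(E):=\sup_{\Tr G\rho\le E}S(\rho)=S(\gamma_G(E))
  =\beta_G(E)E+\log Z_G(E).
\end{equation}
Finally, for $E>0$ we set
\[
  a_H(E)=1-\frac1{Z_H(E)}\in(0,1),\qquad\text{and we write } F_H^+=F_{H_+}.
\]

\section{Main results}\label{sec:main}

\begin{theo}[Optimal semicontinuity bound {\cite[Theorem~1]{BDJS}}]
\label{thm:main}
Let $H$ be as in \eqref{eq:H}, let $E>0$ and $\eps\in(0,1]$, and put
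$a=a_H(E)$.

\smallskip
\textup{(A)} All states $\rho,\sigma$ with $\Tr H\rho\le E$ and
$\frac12\|\rho-\sigma\|_1\le\eps$ satisfy
\begin{equation}\label{eq:main}
  S(\rho)-S(\sigma)\le
  \begin{cases}
    \eps F_H^+(E/\eps)+h(\eps)&\text{if }\eps\le a,\\[2pt]
    F_H(E)&\text{if }\eps\ge a.
  \end{cases}
\end{equation}
The value $S(\sigma)=+\infty$ is allowed.

\smallskip
\textup{(B)} Equality holds in \eqref{eq:main} for some states
$\rho_\eps,\sigma_\eps$ with $\Tr H\rho_\eps=E$, $\Tr H\sigma_\eps=0$ and
$\frac12\|\rho_\eps-\sigma_\eps\|_1\le\eps$.

\smallskip
\textup{(C)} The two branches agree at $\eps=a$, that is,
$aF_H^+(E/a)+h(a)=F_H(E)$.
\end{theo}

\begin{rem}
The proof shows that $E/a>h_1$, so $F_H^+(E/\eps)$ is defined wherever it is
used. In \cite{BDJS}, part (B) formally includes $\eps=0$. That endpoint has to
be omitted: it forces $\rho_\eps=\sigma_\eps$, so the entropy difference is
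zero and the two energies cannot be $E$ and $0$.
\end{rem}

Applying (A) to the pair in both orders, and then (B), gives the two-sided
bound.

\begin{corr}[Optimal continuity bound \cite{BDJS}]\label{cor:cont}
Let $H$, $E$ and $\eps$ be as in Theorem~\ref{thm:main}. The maximum of
$|S(\rho)-S(\sigma)|$ over all states with $\Tr H\rho\le E$,
$\Tr H\sigma\le E$ and $\frac12\|\rho-\sigma\|_1\le\eps$ is the right-hand side
of \eqref{eq:main}.
\end{corr}

\section{An auxiliary inequality and the proof of Theorem~\ref{thm:main}}
\label{sec:proofs}

\subsection{An affine entropy bound}

\begin{prop}\label{prop:affine}
Let $H$ be as in \eqref{eq:H}, and let $\rho,\sigma$ be states with
$\Tr H\rho<\infty$. Then $S(\rho)$ is finite, and for all $\beta>0$ and
$t\in(0,1]$,
\begin{equation}\label{eq:affine}
  S(\rho)\le S(\sigma)+\beta\Tr H\rho
  +\tfrac12\|\rho-\sigma\|_1\log\frac1t+\log\bigl(1+tz(\beta)\bigr).
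\end{equation}
\end{prop}

\subsection{Proof of Proposition~\ref{prop:affine}}\label{sec:proof-prop}

Put $M=tI+(1-t)\sigma$ and $L=-\log M$.

\smallskip
\noindent\emph{Step 1.} Every eigenvalue $s\in[0,1]$ of $\sigma$ satisfies
$\max\{s,t\}\le t+(1-t)s\le1$. Hence $0\le L\le\log(1/t)\,I$ and
$\Tr\sigma L\le S(\sigma)$. The positive part of $\rho-\sigma$ has trace
$\frac12\|\rho-\sigma\|_1$, so
\begin{equation}\label{eq:step1}
  \Tr\rho L=\Tr\sigma L+\Tr(\rho-\sigma)L
  \le S(\sigma)+\tfrac12\|\rho-\sigma\|_1\log\frac1t .
\end{equation}

\smallskip
\noindent\emph{Step 2.} Write $\rho=\sum_kp_k\proj{\varphi_k}$ with orthonormal
$\varphi_k$ and $p_k>0$. Since $\Tr H\rho<\infty$, each $\varphi_k$ lies in the
closed span of the $\tau_i$. Define two numbers in $(0,1]$ by
\[
  g_k=\ev{e^{-\beta H}}{\varphi_k},\qquad m_k=\ev{M}{\varphi_k}.
\]
They are averages of the eigenvalues of $e^{-\beta H}$ and of $M$,
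respectively. Jensen's inequality for $-\log$ therefore gives
\begin{equation}\label{eq:jensen}
  -\log g_k\le\beta\sum_ih_i|\langle\tau_i|\varphi_k\rangle|^2,\qquad
  -\log m_k\le\ev{L}{\varphi_k}.
\end{equation}
Because $g_k\le1$, we have $g_km_k\le tg_k+(1-t)\ev{\sigma}{\varphi_k}$, and so
\[
  \sum_kg_km_k\le t\Tr e^{-\beta H}+1-t=1+tz(\beta)=:W .
\]
Now Gibbs' inequality\footnote{Explicitly, $\log x\le x-1$ at
$x=g_km_k/(Wp_k)$ gives
$-p_k\log p_k\le-p_k\log(g_km_k)+p_k\log W+g_km_k/W-p_k$. Each term on the
right is absolutely summable over $k$, by \eqref{eq:jensen}, and the last two
together sum to at most $0$.}
and \eqref{eq:jensen} yield
\begin{equation}\label{eq:step2}
  S(\rho)\le-\sum_kp_k\log(g_km_k)+\log W
  \le\beta\Tr H\rho+\Tr\rho L+\log W<\infty .
\end{equation}
Inserting \eqref{eq:step1} into \eqref{eq:step2} proves \eqref{eq:affine}.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-thm}

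Let $\beta_*=\beta_H(E)$, so that $a=z(\beta_*)/(1+z(\beta_*))$. The equation
defining $\beta_*$ reads
\[
  \sum_{i\ge1}h_ie^{-\beta_*h_i}=E\bigl(1+z(\beta_*)\bigr)
  =\frac Ea\,z(\beta_*).
\]
It says that the Gibbs state of $H_+$ at inverse temperature $\beta_*$ has mean
energy $E/a$. Thus $E/a>h_1$ and $\beta_{H_+}(E/a)=\beta_*$. For $0<\eps\le a$
we may therefore define
\begin{equation}\label{eq:choice}
  \beta=\beta_{H_+}(E/\eps),\qquad t=\frac{\eps}{(1-\eps)\,z(\beta)} .
\end{equation}
Since $E/\eps\ge E/a$, we have $\beta\le\beta_*$. Hence
$z(\beta)\ge z(\beta_*)=\frac a{1-a}\ge\frac\eps{1-\eps}$, which means that
$t\le1$.

\smallskip
\noindent(A) If $\eps\ge a$, then $S(\rho)-S(\sigma)\le S(\rho)\le F_H(E)$. If
$\eps\le a$, apply Proposition~\ref{prop:affine} with the parameters
\eqref{eq:choice}. As $1+tz(\beta)=1/(1-\eps)$, we obtain
\begin{align*}
  S(\rho)-S(\sigma)
  &\le\beta E+\eps\log\frac{(1-\eps)z(\beta)}{\eps}-\log(1-\eps)\\
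  &=\eps\Bigl(\beta\,\frac E\eps+\log z(\beta)\Bigr)+h(\eps)
   =\eps F_H^+(E/\eps)+h(\eps),
\end{align*}
where the last equality is \eqref{eq:F} for $H_+$.

\smallskip
\noindent(B) and (C) For $\eps\le a$ and $\beta$ as in \eqref{eq:choice}, take
\[
  \sigma_\eps=\proj{\tau_0},\qquad
  \rho_\eps=(1-\eps)\proj{\tau_0}
  +\frac{\eps}{z(\beta)}\sum_{i\ge1}e^{-\beta h_i}\proj{\tau_i}.
\]
These states are at trace distance $\eps$, and $\sigma_\eps$ has zero energy
and zero entropy. The second summand of $\rho_\eps$ is $\eps$ times a copy of
$\gamma_{H_+}(E/\eps)$ orthogonal to $\tau_0$. Hence $\Tr H\rho_\eps=E$ and
$S(\rho_\eps)=\eps F_H^+(E/\eps)+h(\eps)$, which proves (B) for $\eps\le a$.

At $\eps=a$ we have $\beta=\beta_*$ and $1-a=a/z(\beta_*)=1/Z_H(E)$, so
$\rho_a=\gamma_H(E)$. Taking entropies gives (C). It also shows that the pair
$\rho_a,\sigma_a$ attains the bound $F_H(E)$ for every $\eps\ge a$, which
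completes (B). \qed

\subsection{The classical inequalities}

The two classical results on which the proof in \cite{BDJS} is built were not
used above, but both follow. Let $X,Y$ be random variables with values in
$\{0,1,2,\dots\}$ such that $\mathbb E\,h_X\le E$, and let $\eps\in(0,1]$. The
bound for Shannon entropies \cite[Theorem~3]{BDJS} is
Theorem~\ref{thm:main}(A) for states diagonal in $\{\tau_i\}$.

The Fano-type inequality \cite[Theorem~2]{BDJS} says that if
$\mathbb P(X\ne Y)\le\eps$, then the conditional entropy of $X$ given $Y$ is at
most the right-hand side of \eqref{eq:main}. To see this, for each $y$ with
$\mathbb P(Y=y)>0$ apply \eqref{eq:affine} to
\[
  \rho=\sum_x\mathbb P(X=x\mid Y=y)\proj{\tau_x},\qquad\sigma=\proj{\tau_y},
\]
whose trace distance is $\mathbb P(X\ne Y\mid Y=y)$. Averaging over $y$ bounds
the conditional entropy by $\beta E+\eps\log(1/t)+\log(1+tz(\beta))$. Now use
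\eqref{eq:choice} if $\eps\le a$, and $(\beta,t)=(\beta_*,1)$ otherwise.

\end{document}
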